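# Optimal Rank-Preserving Dataset Obfuscation Beyond Single-Letter Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dataset is obfuscated before publication so that its members are hard to recognize. We consider two competing requirements: i) the rows should keep their degree ordering, up to an expected Kendall distance $\delta$, and ii) an attacker who holds $q$ noisy elements of a victim's row should learn little about which row it is. Shariatnasab, Shirani and Iyengar characterized this tradeoff for single-letter mechanisms, which perturb each element independently. We remove that restriction. For binary datasets with $n$ rows and $m$ columns, we give inner and outer bounds over all mechanisms. As $n,m\to\infty$, they differ by $o(1/m)$ in leakage per query and by $O(m^{-1/2})$ in distortion. The optimal leakage per query is $O(1/m)$, whereas the single-letter optimum does not decrease with $m$. Against an attacker who knows the victim's entire row, we find the optimal tradeoff curve and an optimal mechanism explicitly. For large $n$, $m$ and $q$, perfect anonymity has a sharp threshold at $\delta=1/6$, while single-letter mechanisms need $\delta=1/4$, the distortion of a random ordering. We also solve the $k$-letter problem asymptotically for every $k\ge2$.

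## I. Introduction

Removing names from a dataset does not make its members anonymous. An attacker can observe some of a victim's activities and search the published rows for a match [2]–[5]. The publisher can defend against such fingerprinting attacks by randomizing the data, but the release must remain useful. In search, recommendation and network analysis, the useful information is often the ordering of the rows.

Shariatnasab, Shirani and Iyengar [1] formulated the resulting tradeoff. They measure privacy by the information leaked about the victim's row index, and utility by the Kendall distance between two degree rankings. Their main theorem concerns binary datasets whose elements pass independently through a test-channel $P_{Y|X}$. By Sheppard's formula for Gaussian orthant probabilities, its limiting region is

$$
\bigcup_{P_{Y|X}}\Big\{(\epsilon,\delta):\ \epsilon\ge I(Y;F),\quad \delta\ge \tfrac1{2\pi}\arccos \operatorname{corr}(X,Y)\Big\}. \tag{1}
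$$

Here $F$ is one fingerprint element and $\epsilon$ is the leakage per query. The finite-length bounds in [1] have a gap of order at least $m^{-1/2}\log^{3/2}m$ in $\epsilon$. That paper also poses the problem for $k$-letter mechanisms, but gives no characterization for $k\ge2$. We know of no later characterization beyond the single-letter class.

Rankings have been studied under other privacy criteria [6], [7] and under compression constraints [8]. The least informative single copula with a given Kendall's tau is the Frank copula, which is the limit of the Mallows model [9], [10]. Our optimization is different, because a mechanism can draw a copula at random and keep it secret.

A simple example shows the benefit. Place the normalized ranks on a circle of length one, and rotate all of them by the same secret uniform amount $a$. As in Shannon's cipher [11], the new position of each row is independent of its old position. Yet only pairs separated by the cut are inverted. The distortion is $a(1-a)$, with mean $1/6$.

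Our contributions are as follows.

- We characterize the privacy-utility region over all mechanisms (Theorem 1). Its boundary is a limit of finite convex programs (Corollary 2).
- We evaluate the boundary for a complete noiseless fingerprint and construct a mechanism that attains it (Theorem 2).
- We locate the threshold for perfect anonymity, with explicit error terms (Theorem 3).
- We find the asymptotically optimal $k$-letter tradeoff for every $k\ge2$ (Theorem 4).

The converses use the classical rank inequalities of Diaconis and Graham [12] and Daniels [13]. The density in Theorem 2 is the Gibbs density associated with the footrule Mallows model [14]. What we add there is its representation as an average of block rotations, which turns a footrule bound into an exact result for the Kendall distance. The mechanism in Theorem 4 is a form of data swapping [15].

*Notation:* We write $[n]=\{1,\dots,n\}$ and $\bar p=1-p$. Sans-serif letters denote matrices, $\Phi$ is the standard normal distribution function, and $\|\cdot\|_s$ is the $L^s$ norm. Logarithms are natural. A copula is a probability measure on $[0,1]^2$ with uniform marginals.

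## II. Problem Formulation

**Random Dataset:** The matrix $\mathsf X\in\{0,1\}^{n\times m}$, $n\ge2$, has IID Bernoulli$(p)$ elements, where $0<p<1$. Row $i$ has degree $D_i=\sum_jX_{i,j}$. We put $\theta_m\triangleq P(D_1=D_2)$, so that $1/(m+1)\le\theta_m=O(m^{-1/2})$.

**Obfuscated Dataset:** Alice publishes $\mathsf Y\in\{0,1\}^{n\times m}$, drawn from an arbitrary mechanism $P_{\mathsf Y|\mathsf X}$. The mechanism is public and its internal randomness is private.

**Privacy Objective:** The victim $U$ is uniform on $[n]$. The query positions $S=(i_1,\dots,i_q)$ form a uniformly random tuple of distinct columns. The variables $U$, $S$ and $(\mathsf X,\mathsf Y)$ are independent. The fingerprint $F^q$ is obtained by passing $X_{U,i_1},\dots,X_{U,i_q}$ independently through a channel $P_{F|X}$ with finite output alphabet. Eve sees $F^q$, $\mathsf Y$ and $S$, so the leakage is

$$
L\triangleq I(U;F^q,\mathsf Y,S)=I(U;F^q\mid \mathsf Y,S).
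$$

We describe the strength of the attack by

$$
\eta^2\triangleq\frac{\operatorname{Var}(\mathbb E[X|F])}{\operatorname{Var}(X)},\qquad r\triangleq\eta\sqrt{q/m},
$$

and assume $\eta>0$. Note that $\eta=1$ exactly when $F$ determines $X$. Constants in $O(\cdot)$ may depend on $p$ and $P_{F|X}$.

**Rank-Preservation Objective:** Let $R$ and $\widehat R$ rank the rows of $\mathsf X$ and $\mathsf Y$ by degree, with ties broken by row index. The distortion is

$$
d(R,\widehat R)\triangleq\frac1{n(n-1)}\#\{(i,j):R(i)>R(j),\ \widehat R(i)<\widehat R(j)\}.
$$

**Definition 1 (Privacy-Utility Region).** The region $\mathcal R$ consists of the pairs $(\epsilon,\delta)$ for which some mechanism has $L\le q\epsilon$ and $\mathbb E\,d(R,\widehat R)\le\delta$. Its boundary is $\epsilon^*(\delta)\triangleq\inf\{\epsilon:(\epsilon,\delta)\in\mathcal R\}$.

**Definition 2 ($k$-Letter Mechanism [1]).** Alice privately draws a uniform partition of the columns into blocks of size $k$. She passes every block of every row independently through a channel $P_{Y^k|X^k}$. The boundary for this class is denoted by $\epsilon_k^*(\delta)$.

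**Remark 1.** In [1], Eve does not choose the query positions, which we model by taking $S$ uniform. Every mechanism constructed below has the same leakage for each value of $S$. The results therefore also hold for the worst fixed set of positions.

**Remark 2.** The privacy coordinate of (1) should be read as a large-$n$ limit, since $L\le\log n$. Indeed, a single-letter mechanism has $L=qI(Y;F)-I(\mathsf Y,S;F^q)$, and the last term vanishes as $n\to\infty$ with $q$ fixed. We use (1) only as a benchmark.

## III. Characterizing the Privacy-Utility Tradeoff

A *key* is a random copula $\mathbf C$. Given $\mathbf C$, let $(V,T)$ and $(V_*,T_*)$ be independent samples from it. We call $(V,T)$ the pair *induced* by the key, and define the *cost* of the key as

$$
\kappa\triangleq P(V>V_*,\ T<T_*).
$$

Here $V$ represents the true normalized rank of a row and $T$ its published rank. Let $Z=\Phi^{-1}(V)$ and $G_r=rZ+\sqrt{1-r^2}\,W$, where $W$ is an independent standard normal variable. Define

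$$
\Lambda(r,\delta)\triangleq\inf_{\mathbf C:\,\kappa\le\delta}I(T;G_r),\qquad
\Lambda_0(\delta)\triangleq\inf_{\mathbf C:\,\kappa\le\delta}\operatorname{Var}(\mathbb E[Z|T]).
$$

Neither objective is conditioned on the key.

**Theorem 1.** *Fix $p$, $P_{F|X}$ and $r_0<1$. There is a sequence $\omega_N\to0$ such that, for all $n\ge2$ and $1\le q\le m$ with $r\le r_0$,*

$$
\mathcal R_{in}\subseteq\mathcal R\subseteq\mathcal R_{out},
$$

*where*

$$
\begin{aligned}
\mathcal R_{in}&\triangleq\Big\{(\epsilon,\delta):\ \delta\ge\theta_m,\quad \epsilon\ge\frac{\Lambda(r,\delta-\theta_m)}q+\frac{\omega_m}m\Big\},\\
\mathcal R_{out}&\triangleq\Big\{(\epsilon,\delta):\ \delta\ge0,\quad \epsilon\ge\frac{\Lambda(r,\delta+\theta_m)}q-\frac{\omega_{\min(n,m)}}m\Big\}.
\end{aligned}
$$

*Proof.* See Appendix A. ∎

When the queries are noisy, the choice $r_0=\eta$ covers every fingerprint length. The following limits also cover noiseless queries.

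**Corollary 1.** *Fix $\delta>0$ and let $n,m\to\infty$ at arbitrary relative rates.*

1. *If $q/m\to\alpha\in(0,1]$, then $q\,\epsilon^*(\delta)\to\Lambda(\eta\sqrt\alpha,\delta)$. This limit is positive if and only if $\delta<1/6$.*
2. *If $q/m\to0$, then $m\,\epsilon^*(\delta)\to\frac{\eta^2}2\Lambda_0(\delta)$. For $\delta\le1/6$,*

$$
\chi(\delta)^2\le\Lambda_0(\delta)\le(1-6\delta)^2,
$$

*where $\chi(\delta)\triangleq\max\{0,\cos(\arccos(1-6\delta)+\arccos\sqrt{3/\pi})\}$. In particular, $\Lambda_0(\delta)>0$ for $\delta\le0.13$.*

To compute $\Lambda$, identify a permutation $\sigma$ of $[K]$ with the law of $\big((j-\xi)/K,\ (\sigma(j)-\xi)/K\big)$. Here $j$ is uniform on $[K]$, and $\xi$ is independent and uniform on $[0,1]$. This copula has cost $\operatorname{inv}(\sigma)/K^2$, where $\operatorname{inv}$ counts inversions.

**Corollary 2.** *For $0<r<1$, $\Lambda(r,\delta)$ is the limit as $K\to\infty$ of the minimum of $I(T;G_r)$ over random permutations $\sigma$ of $[K]$ with $\mathbb E\operatorname{inv}(\sigma)\le\delta K(K-1)$. Each of these minimizations is a finite-dimensional convex program.*

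Both corollaries are proved in Appendix D.

We next consider the strongest attacker. For $\gamma\in[0,1)$ and $i\in\{0,1\}$, let

$$
J_i=J_i(\gamma)\triangleq\int_0^1\frac{x^i\,dx}{\sqrt{1-xe^{\gamma(1-x)}}}.
$$

Define $\Psi$ on $(0,1/6]$ by the parametric curve

$$
\delta=\frac{J_1}{2J_0^2},\qquad \Psi(\delta)=\log\frac{J_0}2+\gamma-\frac{2\gamma J_1}{J_0}, \tag{2}
$$

and set $\Psi(\delta)=0$ for $\delta\ge1/6$. The point $\gamma=0$ gives $(1/6,0)$.

**Theorem 2.** *The function $\Psi$ is well defined, and $\Lambda(1,\delta)=\Psi(\delta)$ for all $\delta>0$. An optimal key cuts $[0,1]$ into finitely many random intervals and rotates each by an independent uniform amount. For all $n,m,q,p,P_{F|X}$ and $\delta>\theta_m$,*

$$
q\,\epsilon^*(\delta)\le\Psi(\delta-\theta_m).
$$

*If $q=m$ and $\eta=1$, then for all $\delta\ge0$,*

$$
q\,\epsilon^*(\delta)\ge\Psi(\delta+\theta_m+n^{-1/2}).
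$$

*Proof.* See Appendix B. ∎

Thus, at any fixed positive distortion, the *total* leakage can be kept bounded as $n$, $m$ and $q$ grow.

**Remark 3.** The proof of Theorem 2 applies to every nondegenerate finite alphabet $\mathcal X\subset\mathbb R$. One uses two of its symbols for the output, replaces $\theta_m$ by $\max\{\theta_m,1/(m+1)\}$, and reads $\eta=1$ as "$F$ determines $X$".

The threshold $1/6$ is not special to long fingerprints. It is approached exponentially fast in $q$, however noisy the queries are.

**Theorem 3.** *Let $\delta_0\triangleq\inf\{\delta:(0,\delta)\in\mathcal R\}$ and $\rho_0^2\triangleq1-p\bar p/(p^2+\bar p^2)$. For all $n\ge2$ and $1\le q\le m$,*

$$
\frac16-\frac{\rho_0^{\,q+1}}{\sqrt{12}}-\frac1{\sqrt n}-\theta_m\ \le\ \delta_0\ \le\ \frac16+\theta_m.
$$

*Proof.* See Appendix C. ∎

Finally, we solve the $k$-letter problem in the regime of [1], where $n$ and $q$ are fixed.

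**Theorem 4.** *Fix $k\ge2$, $n\ge2$, $q\ge1$ and $\delta\in[0,1/4]$. As $m\to\infty$ through multiples of $k$,*

$$
m\,\epsilon_k^*(\delta)\to\frac{\eta^2}2\Big(1-\frac1n\Big)\cos^2(2\pi\delta).
$$

*Proof.* See Appendix E. ∎

Passing from $k=1$ to $k=2$ therefore gains a factor of order $m$, and larger fixed $k$ gains nothing more to first order. For $0<\delta<1/4$ we have $\cos(2\pi\delta)>\max\{0,1-6\delta\}$. By Corollary 1, every fixed $k$ is strictly suboptimal in this range when $n$ is large.

## IV. Numerical Comparison

Take $p=1/2$ and binary symmetric query noise with crossover probability $0.1$, so that $\eta=0.8$. The table evaluates (1), Theorem 4 and Corollary 1 for fixed $q$ and large $n,m$. Entries are leading-order leakages in nats per query.

| Distortion | Symmetric single-letter | Best $k$-letter, $k\ge2$ | Best mechanism |
|---|---|---|---|
| $1/12$ | $0.264$ | $0.24/m$ | between $0.029/m$ and $0.08/m$ |
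| $1/6+\theta_m$ | $0.082$ | $0.08/m$ | exactly $0$ |

## V. Conclusion

We have characterized the tradeoff between rank preservation and anonymity without restricting the mechanism. A single secret key shared by all rows is asymptotically optimal. The explicit solution is limited to $r=1$. For $r<1$ our formula is variational, and we do not give a rate for $\omega_N$.

As in the optimization problem of [1], we constrain only the expected Kendall distance and the leakage about one victim. Our mechanisms need not keep $\mathsf Y$ elementwise close to $\mathsf X$, and fingerprints of several victims could reveal information about the key. Adding either requirement leads to a different problem.

## References

[1] M. Shariatnasab, F. Shirani and S. S. Iyengar, "The privacy-utility tradeoff in rank-preserving dataset obfuscation," arXiv:2305.07079, 2023.

[2] A. Narayanan and V. Shmatikov, "De-anonymizing social networks," *IEEE Symp. Security and Privacy*, 2009.

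[3] G. Wondracek, T. Holz, E. Kirda and C. Kruegel, "A practical attack to de-anonymize social network users," *IEEE Symp. Security and Privacy*, 2010.

[4] N. Takbiri, A. Houmansadr, D. L. Goeckel and H. Pishro-Nik, "Matching anonymized and obfuscated time series to users' profiles," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[5] M. Shariatnasab, F. Shirani and E. Erkip, "Fundamental privacy limits in bipartite networks under active attacks," *IEEE J. Sel. Areas Commun.*, vol. 40, 2022.

[6] M. Jeong, A. Dytso and M. Cardone, "Ranking recovery under privacy considerations," *Trans. Mach. Learn. Res.*, 2022.

[7] S. Xu, W. W. Sun and G. Cheng, "Ranking differential privacy," arXiv:2301.00841, 2023.

[8] D. Wang, A. Mazumdar and G. W. Wornell, "Compression in the space of permutations," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[9] S. Starr, "Thermodynamic limit for the Mallows model on $S_n$," *J. Math. Phys.*, vol. 50, 2009.

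[10] I. Sukeda and T. Sei, "Frank copula is minimum information copula under fixed Kendall's $\tau$," *Statist. Probab. Lett.*, 2025.

[11] C. E. Shannon, "Communication theory of secrecy systems," *Bell Syst. Tech. J.*, vol. 28, 1949.

[12] P. Diaconis and R. L. Graham, "Spearman's footrule as a measure of disarray," *J. Roy. Statist. Soc. B*, vol. 39, 1977.

[13] H. E. Daniels, "Rank correlation and population models," *J. Roy. Statist. Soc. B*, vol. 12, 1950.

[14] S. Mukherjee, "Estimation in exponential families on permutations," *Ann. Statist.*, vol. 44, 2016.

[15] T. Dalenius and S. P. Reiss, "Data-swapping: A technique for disclosure control," *J. Statist. Plann. Inference*, vol. 6, 1982.

[16] H. Rubin and R. A. Vitale, "Asymptotic distribution of symmetric statistics," *Ann. Statist.*, vol. 8, 1980.

[17] A. Dembo, A. Kagan and L. A. Shepp, "Remarks on the maximum correlation coefficient," *Bernoulli*, vol. 7, 2001.

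## Appendix A: Proof of Theorem 1

Let $D$ be Binomial$(m,p)$, with quantile function $Q_m$. Take independent uniform variables $\xi_i$ on $[0,1]$, and set

$$
V_i=P(D<d)+\xi_iP(D=d)\quad\text{on }\{D_i=d\}.
$$

The $V_i$ are IID uniform and $D_i=Q_m(V_i)$.

After averaging over $S$, the law of the fingerprint depends on the victim's row only through its degree. This defines a channel from a uniform variable $V$ to $F^q$. For any $T$ jointly distributed with $V$, the quantity $I(T;F^q)$ refers to the chain $T\leftrightarrow V\leftrightarrow F^q$.

### A. From keys to mechanisms and back

**Lemma 1.** *Let a key have cost $\kappa$ and induced pair $(V,T)$. Some mechanism has $\mathbb E\,d\le\kappa+\theta_m$ and $L\le I(T;F^q)$.*

*Proof.* Alice draws $\mathbf C$ independently of the data. She then draws $T_i\sim\mathbf C(\cdot\,|V_i)$, conditionally independently. Row $i$ of $\mathsf Y$ consists of $\lfloor(m+1)T_i\rfloor$ ones followed by zeros.

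Two rows can be inverted only if their pairs $(V_i,T_i)$ are discordant, their original degrees are tied, or their published degrees are tied. These events have probabilities $2\kappa$, $\theta_m$ and $1/(m+1)$. Since $\mathbb E\,d$ is half the average inversion probability, $\mathbb E\,d\le\kappa+\theta_m$.

Given $\mathbf C$, the $T_i$ are IID uniform, so $T^n$ is independent of $\mathbf C$. The law of $V_i$ given $T^n$ is therefore the average of $\mathbf C(\cdot\,|T_i)$ over the key. This is the law of $V$ given $T=T_i$.

Given $(V^n,T^n,U,S)$, the victim's row is a uniform row of degree $Q_m(V_U)$. Hence the conditional law of $F^q$ does not depend on $S$, and

$$
L\le I(U,\mathsf Y,S;F^q)\le I(U,T^n,S;F^q)=I(T;F^q).\qquad∎
$$

**Lemma 2.** *For every mechanism with $\mathbb E\,d\le\delta$, there are uniform variables $V,V',T$ such that:*

1. *$(V',T)$ is induced by a key of cost at most $\delta+\theta_m$;*
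2. *$\mathbb E|V-V'|\le n^{-1/2}$;*
3. *$T\leftrightarrow Q_m(V)\leftrightarrow V$ is a Markov chain;*
4. *$L\ge I(T;F^q)$.*

*Proof.* Take the $\xi_i$ independent of $(\mathsf X,\mathsf Y,U,S,F^q)$, and let $R'$ rank the $V_i$. The rankings $R$ and $R'$ disagree only on tied pairs, so $\mathbb E\,d(R',\widehat R)\le\delta+\theta_m$. With a further independent uniform $\xi$, put

$$
V=V_U,\qquad V'=\frac{R'(U)-\xi}n,\qquad T=\frac{\widehat R(U)-\xi}n.
$$

Given $(R',\widehat R)$, the law of $(V',T)$ is a permutation copula of cost at most $d(R',\widehat R)$. This proves 1).

Given $R'(U)=j$, the variable $V$ is the $j$th uniform order statistic. Its variance is at most $1/(4n)$, and its mean $j/(n+1)$ lies in $[(j-1)/n,j/n]$. Thus $\mathbb E|V-V'|\le1/(2\sqrt n)+1/(2n)$, which proves 2).

Property 3) holds because $\xi_U$ is independent of $(D_U,T)$.

Finally, $T\leftrightarrow V\leftrightarrow F^q$ is a Markov chain, and $T$ is uniform given $(\mathsf Y,S)$. Therefore

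$$
I(T;F^q)\le I(T;F^q|\mathsf Y,S)\le I(U,\xi;F^q|\mathsf Y,S)=L.\qquad∎
$$

### B. Expansion of the fingerprint channel

Discard output symbols of probability zero. Put $\tilde x=(x-p)/\sqrt{p\bar p}$ and $\tilde f=\mathbb E[\tilde X|F=f]/\eta$. Both $\tilde X$ and $\tilde F$ have mean zero and variance one, and

$$
P_{F|X}(f|x)=P_F(f)(1+\eta\tilde x\tilde f).
$$

With $e_j$ the $j$th elementary symmetric polynomial, define

$$
a_j=\binom mj^{-1/2}e_j(\tilde x_1,\dots,\tilde x_m),\qquad b_j=\binom qj^{-1/2}e_j(\tilde f_1,\dots,\tilde f_q).
$$

Each family is orthonormal under its product measure. The $a_j$ depend only on the degree, so we may view them as functions of $V$. Expanding the product and averaging over $S$ gives the likelihood ratio with respect to $P_F^q$:

$$
\ell=\mathbb E_S\prod_{t=1}^q(1+\eta\tilde x_{i_t}\tilde f_t)=1+\sum_{j=1}^qs_ja_jb_j,\qquad s_j=\eta^j\sqrt{\frac{\binom qj}{\binom mj}}. \tag{3}
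$$

Here $s_1=r$ and $0<s_j\le r^j$. Let $\phi(x)=x\log x-x+1$. With the $b_j$ evaluated at an independent sample from $P_F^q$,

$$
I(T;F^q)=\mathbb E\,\phi\Big(1+\sum_js_j\,\mathbb E[a_j|T]\,b_j\Big). \tag{4}
$$

Let $h_j$ be the orthonormal Hermite polynomials. By Mehler's formula, the Gaussian channel has likelihood ratio $1+\sum_{j\ge1}r^jh_j(Z)h_j(G)$. So (4) also holds for $I(T;G_r)$, with $s_j=r^j$, $a_j=h_j(Z)$ and $b_j=h_j(G)$ for an independent standard normal $G$.

We need two estimates on $\phi$. First, for $x=A+B\ge-1$,

$$
|\phi(1+x)-x^2/2|\le\min\{x^2,|x|^3\}\le8|A|^3+4B^2.
$$

The first inequality follows from $0\le\phi(1+x)\le x^2$ and the Taylor series on $[-1,1]$. Hence, whenever $\|A\|_3=O(r)$ and $\|B\|_2=O(r^2)$,

$$
\mathbb E\,\phi(1+A+B)=\tfrac12\mathbb EA^2+O(r^3). \tag{5}
$$

The fourth moments of $a_1$ and $b_1$ are bounded uniformly in $m$ and $q$. Taking $A$ to be the $j=1$ term in (4), we obtain, uniformly in $T$ and for $r\le1/2$,

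$$
\begin{aligned}
I(T;F^q)&=\tfrac{r^2}2\|\mathbb E[a_1|T]\|_2^2+O(r^3),\\
I(T;G_r)&=\tfrac{r^2}2\|\mathbb E[Z|T]\|_2^2+O(r^3).
\end{aligned} \tag{6}
$$

Second, $|\phi'(x)|=|\log x|\le x^{-1/2}+x$. For nonnegative random variables $\ell,\ell'$, this gives

$$
\mathbb E|\phi(\ell)-\phi(\ell')|\le2\|\ell-\ell'\|_2^{1/2}+\|\ell+\ell'\|_2\|\ell-\ell'\|_2. \tag{7}
$$

**Lemma 3.** *There is a sequence $\omega_N\to0$ with the following property. Suppose $m\ge N$, $r\le r_0$, and $V,V'$ are uniform with $\mathbb E|V-V'|\le N^{-1/2}$. Generate $F^q$ from $V$ and $G'_r$ from $V'$. Then, for every $T$ jointly distributed with $(V,V')$,*

$$
|I(T;F^q)-I(T;G_r')|\le\omega_Nr^2.
$$

*The same holds with $F^q$ replaced by $G_r$ generated from $V$.*

*Proof.* Since $\phi(1+x)\le x^2$, both informations are at most $r^2/(1-r_0^2)$. By a subsequence argument, it suffices to show that their difference is $o(r^2)$ along any sequence of instances with $N\to\infty$ and $r\to r_\infty$.

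Let $Z'=\Phi^{-1}(V')$. The central limit theorem implies convergence of quantile functions, so $a_1(V)-Z'\to0$ in probability.

Newton's identities express $m^{-j/2}e_j$ as a fixed polynomial in the power sums $m^{-t/2}\sum_i\tilde X_i^t$, $t\le j$. These equal $a_1$ for $t=1$, tend to $1$ for $t=2$, and tend to $0$ for $t\ge3$. Comparison with the generating function $e^{ua_1-u^2/2}$ gives $a_j-h_j(a_1)\to0$ in probability, as in [16].

Thus $a_j(V)-h_j(Z')\to0$ in probability. Both terms have second moment one, and the law of $h_j(Z')$ is fixed. Their squares are therefore uniformly integrable, and the convergence holds in $L^2$.

If $r_\infty=0$, the claim now follows from (6).

If $r_\infty>0$, then $q\to\infty$ and $s_j-r^j\to0$ for each $j$. Couple $b_1$ monotonically with a standard normal $G$, independently of $(V,V',T)$. The preceding argument gives $b_j-h_j(G)\to0$ in $L^2$.

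The tails beyond index $J$ of (3) and of Mehler's series have squared norm at most $\sum_{j>J}r_0^{2j}$. So the two likelihood ratios are bounded in $L^2$, and their difference tends to zero in $L^2$. Conditional expectation preserves both properties. Equations (4) and (7) prove the claim.

For the last assertion, use the same argument with $a_j=h_j(\Phi^{-1}(V))$, $b_j=h_j(G)$ and $s_j=r^j$. ∎

### C. Completion of the proof

For the inner bound, choose a key of cost at most $\delta-\theta_m$ whose objective is within $r^2/m$ of $\Lambda(r,\delta-\theta_m)$. Apply Lemma 1, and then Lemma 3 with $V'=V$ and $N=m$. Enlarging $\omega_N$ by $1/N$ gives

$$
L\le\Lambda(r,\delta-\theta_m)+\omega_mr^2.
$$

For the outer bound, Lemmas 2 and 3 with $N=\min(n,m)$ give

$$
L\ge I(T;G'_r)-\omega_Nr^2\ge\Lambda(r,\delta+\theta_m)-\omega_Nr^2.
$$

Divide by $q$ and use $r^2/q\le1/m$. ∎

## Appendix B: Proof of Theorem 2

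The following are the copula forms of the inequalities in [12] and [13]. We include the short proof.

**Lemma 4.** *For every key, $\mathbb E|V-T|\le2\kappa$ and $\mathbb E(V-T)^2\le\kappa$.*

*Proof.* Condition on the key, and let $A=\mathbf 1(T_*<T)-\mathbf 1(V_*<V)$. Then $\mathbb E|A|=\mathbb EA^2=2\kappa$. Moreover,

$$
\mathbb E[A|V,T]=T-V,\qquad \mathbb E[A|V_*,T_*]=V_*-T_*.
$$

Jensen's inequality gives the first bound. The two projections are centered and independent, so Bessel's inequality gives the second. Now average over the key. ∎

Rotating an interval of length $l$ by $a$ contributes $a(l-a)$ to $\kappa$ and $2a(l-a)$ to $\mathbb E|V-T|$. Hence every key made of rotations of disjoint intervals satisfies

$$
\kappa=\tfrac12\mathbb E|V-T|. \tag{8}
$$

A uniform rotation of the whole interval has $\kappa=1/6$ and makes $T$ independent of $V$. This settles $\delta\ge1/6$.

### A. The optimal density

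For $0<x<1$ we have $1-xe^{\gamma(1-x)}\ge1-x^{1-\gamma}\ge(1-\gamma)(1-x)$. Thus $J_0$ and $J_1$ are finite and continuous on $[0,1)$, with values $2$ and $4/3$ at zero. The function $1-xe^{1-x}$ has a double zero at $x=1$, so $J_0\to\infty$ as $\gamma\uparrow1$. Since $J_1\le J_0$, the quantity $\delta_\gamma=J_1/(2J_0^2)$ takes every value in $(0,1/6]$.

Fix $\gamma\in(0,1)$, and set

$$
\lambda=\gamma J_0,\qquad \beta=e^\gamma/\gamma,\qquad c=\lambda\beta/2,\qquad \Omega(w)=1-\beta we^{-w}.
$$

The function $\Omega$ is positive on $[0,\gamma)$ and has a simple zero at $\gamma$. Also $\int_0^\gamma\Omega^{-1/2}=\lambda$. Let $w(x)$ solve

$$
w''=2\lambda^2\Omega'(w),\qquad w(0)=0,\qquad w'(0)=2\lambda.
$$

Then $(w')^2=4\lambda^2\Omega(w)$. So $w$ increases to $\gamma$ at $x=1/2$, and $w(1-x)=w(x)$ by uniqueness. A change of variables gives

$$
\bar w\triangleq\int_0^1w(x)\,dx=\gamma J_1/J_0.
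$$

Put $s=w'/(2\lambda)$. It satisfies $|s|\le1$, $s(0)=1$, $s(1)=-1$, and

$$
1-s^2=\beta we^{-w},\qquad s'=\lambda(1-s^2)-2ce^{-w}. \tag{9}
$$

Define $u_\pm(x)=e^{\pm\lambda x-w(x)/2}$. Then $u_+'=\lambda(1-s)u_+\ge0$ and $u_-'=-\lambda(1+s)u_-\le0$. By (9),

$$
\Big(\frac{1-s}{u_-}\Big)'=2cu_+,\qquad \Big(\frac{1+s}{u_+}\Big)'=-2cu_-.
$$

Using the boundary values of $s$, we obtain

$$
c\,u_-(x)\int_0^xu_+=\frac{1-s(x)}2,\qquad c\,u_+(x)\int_x^1u_-=\frac{1+s(x)}2. \tag{10}
$$

Consider the symmetric function

$$
\pi(v,t)=c\,u_+(\min(v,t))\,u_-(\max(v,t))=c\,e^{-\lambda|v-t|-w(v)/2-w(t)/2}.
$$

Adding the identities in (10) shows that $\pi$ is a copula density. Multiplying them and using (9) shows that $P_\pi(V<x<T)=w(x)/(2\lambda)$. Therefore

$$
\mathbb E_\pi|V-T|=\bar w/\lambda=2\delta_\gamma,\qquad I_\pi(V;T)=\log c-2\bar w.
$$

The last expression is the value in (2).

Any copula $P$ with $\mathbb E_P|V-T|\le2\delta_\gamma$ satisfies

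$$
I_P(V;T)=D(P\|\pi)+\mathbb E_P\log\pi\ge\log c-\bar w-2\lambda\delta_\gamma=I_\pi(V;T).
$$

So $\Psi$ is well defined, and

$$
\Psi(\delta)=\min\{I(V;T):\ V,T\text{ uniform},\ \mathbb E|V-T|\le2\delta\}. \tag{11}
$$

By Lemma 4, $\Lambda(1,\delta)\ge\Psi(\delta)$.

### B. Realizing the density by block rotations

The monotonicity of $u_\pm$ gives finite positive measures on $[0,1]$ with $\mu_+[0,x]=u_+(x)$ and $\mu_-[y,1]=u_-(y)$. Define a measure on intervals $[x,y)$ by

$$
\nu(dx,dy)=c\,(y-x)_+\,\mu_+(dx)\,\mu_-(dy).
$$

For $v\in[0,1)$, write $y-x=(v-x)+(y-v)$ and apply (10). This gives

$$
\nu\{x\le v<y\}=c\,u_-(v)\int_0^vu_++c\,u_+(v)\int_v^1u_-=1.
$$

Let $\nu_1,\nu_2$ be the marginals of $\nu$. The last identity says that, on $[0,1)$, the measure $\nu_1$ equals $\nu_2$ plus a unit atom at zero.

Start a Markov chain at $x_0=0$, with transition law

$$
M(x,dy)=\frac{(y-x)_+\,\mu_-(dy)}{\int_x^1u_-},
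$$

and stop it when it reaches $1$. At each step it stops with probability at least $u_-(1)/u_-(0)=e^{-\lambda}$. It therefore cuts $[0,1)$ into finitely many intervals $[x_j,x_{j+1})$ almost surely.

Let $M_0$ be $M$ restricted to targets in $[0,1)$, and let $\iota$ be the unit atom at zero. Since $\nu=\nu_1\otimes M$, we have $\nu_1=\iota+\nu_1M_0$. Iterating,

$$
\nu_1=\sum_{j<N}\iota M_0^j+\nu_1M_0^N.
$$

The mass of the remainder tends to zero geometrically. Hence $\nu_1$ is the expected counting measure of the left endpoints, and $\nu$ is the expected counting measure of the intervals.

Now rotate each interval by an independent uniform amount. Given the partition, $(V,T)$ has density $1/(y-x)$ on each square $[x,y)^2$. Its unconditional density is, almost everywhere,

$$
\int\frac{\mathbf 1(x\le v,t<y)}{y-x}\,\nu(dx,dy)=\pi(v,t).
$$

By (8), this key has cost $\delta_\gamma$. Thus $\Lambda(1,\delta)=\Psi(\delta)$.

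### C. Finite-length bounds

The upper bound follows from Lemma 1 and $I(T;F^q)\le I(T;V)$.

If $q=m$ and $\eta=1$, the fingerprint determines $Q_m(V)$. Lemma 2 then gives

$$
L\ge I(T;Q_m(V))=I(T;V).
$$

By Lemmas 2 and 4, $\mathbb E|V-T|\le2(\delta+\theta_m)+n^{-1/2}$. The lower bound follows from (11). ∎

## Appendix C: Proof of Theorem 3

For the upper bound, apply Lemma 1 to a uniform rotation of $[0,1]$.

For the lower bound, suppose $L=0$ and $\mathbb E\,d\le\delta$. Take $V,V',T$ from Lemma 2. Then $I(T;F^q)=0$. By (4) and the orthonormality of the $b_j$,

$$
\mathbb E[a_j|T]=0\qquad(1\le j\le q).
$$

Let $g=\mathbb E[V|Q_m(V)]$. The functions $1,a_1,\dots,a_m$ form an orthonormal basis for functions of the degree, so $g=\frac12+\sum_{j=1}^mg_ja_j$. Property 3) of Lemma 2 and the Cauchy–Schwarz inequality give

$$
\operatorname{Cov}(V,T)=\operatorname{Cov}(g,T)\le\frac1{\sqrt{12}}\Big(\sum_{j>q}g_j^2\Big)^{1/2}. \tag{12}
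$$

We bound this tail by a maximal-correlation argument in the spirit of [17]. Let $X^m$ and $X'^m$ be independent rows. Put $\Delta_i=X_i-X_i'$ and $H=\frac12\operatorname{sign}(\sum_i\Delta_i)$. Then $g-\frac12=\mathbb E[H|X^m]$, so

$$
g_j=\mathbb E[Ha_j]=\mathbb E\big[H\,\mathbb E[a_j|\Delta^m]\big].
$$

The variables $\mathbb E[\tilde X_i|\Delta_i]$ are independent and centered. Their variance is $\rho_0^2$, because $\mathbb E\operatorname{Var}(X_i|\Delta_i)=p^2\bar p^2/(p^2+\bar p^2)$. Hence the functions $\mathbb E[a_j|\Delta^m]$ are orthogonal, with norms $\rho_0^j$. Bessel's inequality yields

$$
\sum_jg_j^2\rho_0^{-2j}\le\mathbb EH^2\le\tfrac14.
$$

Together with (12), this gives $2\operatorname{Cov}(V,T)\le\rho_0^{q+1}/\sqrt{12}$. Also $2|\operatorname{Cov}(V'-V,T)|\le\mathbb E|V-V'|\le n^{-1/2}$. By Lemma 4,

$$
\delta+\theta_m\ge\mathbb E(V'-T)^2=\frac16-2\operatorname{Cov}(V',T)\ge\frac16-\frac{\rho_0^{q+1}}{\sqrt{12}}-\frac1{\sqrt n}.\qquad∎
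$$

## Appendix D: Proofs of Corollaries 1 and 2

Mixing keys mixes their costs and their induced laws linearly. Both $I(T;G_r)$ and $\operatorname{Var}(\mathbb E[Z|T])$ are convex in the induced law, because its marginals are fixed. So $\Lambda(r,\cdot)$ and $\Lambda_0$ are convex. They are finite on $(0,\infty)$, and hence continuous there.

**The limits.** By Mehler's formula and (7), $\Lambda(r,\delta)$ is continuous in $r<1$, uniformly in $\delta$. By (6), $\Lambda(r,\delta)=\frac{r^2}2\Lambda_0(\delta)+O(r^3)$, uniformly in $\delta$. Theorem 1 now gives both limits, except when $\eta=\alpha=1$.

In that case Theorem 2 gives $\limsup q\epsilon^*(\delta)\le\Psi(\delta)$. Discarding queries cannot increase leakage, so $\liminf q\epsilon^*(\delta)\ge\Lambda(r,\delta)$ for every $r<1$.

Take nearly optimal keys as $r\uparrow1$, and pass to a weak limit of their induced laws. By Lemma 4, the limit has $\mathbb E|V-T|\le2\delta$. Lower semicontinuity of mutual information and (11) give $\lim_{r\uparrow1}\Lambda(r,\delta)\ge\Psi(\delta)$, as required.

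**Positivity.** A uniform rotation shows that $\Lambda(r,\delta)=0$ for $\delta\ge1/6$. Conversely, suppose $\Lambda(r,\delta)=0$ with $r>0$. The same compactness argument gives a copula with $I(T;G_r)=0$ and $\mathbb E(V-T)^2\le\delta$. The Gaussian characteristic function has no zeros, so $T$ is independent of $V$. Thus $\delta\ge\mathbb E(V-T)^2=1/6$.

**Bounds on $\Lambda_0$.** Use a uniform rotation with probability $6\delta$ and the identity otherwise. This key has cost $\delta$ and $\mathbb E[Z|T]=(1-6\delta)\Phi^{-1}(T)$, which proves the upper bound.

For any key of cost at most $\delta$, Lemma 4 gives $\operatorname{corr}(T,V)\ge1-6\delta$. Also $\operatorname{corr}(V,Z)=\sqrt{3/\pi}$. The triangle inequality for angles in $L^2$, together with $\operatorname{Var}(\mathbb E[Z|T])\ge\operatorname{corr}(T,Z)^2$, proves the lower bound. This completes the proof of Corollary 1.

**The convex programs.** The objective in Corollary 2 is convex in the law of $\sigma$, and the constraint is linear. Every feasible random permutation is a key of cost at most $\delta$. So each minimum is at least $\Lambda(r,\delta)$.

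Conversely, take a key with $\kappa\le\delta$, and sample $K$ points $(V_i,T_i)$ from it. The permutation relating their two rankings has $K(K-1)\kappa$ inversions on average. Let $U$ be uniform on $[K]$, and let $(V',T')$ be the randomized normalized ranks of point $U$, as in Lemma 2. Then $\mathbb E|V_U-V'|\le K^{-1/2}$.

Generate $G_r$ from $V_U$ and $G_r'$ from $V'$. As in Lemma 1,

$$
I(T';G_r)\le I(U,T^K;G_r)=I(T;G_r).
$$

The last assertion of Lemma 3 gives $I(T';G_r')\le I(T;G_r)+\omega_Kr^2$. Letting $K\to\infty$ proves Corollary 2. ∎

## Appendix E: Proof of Theorem 4

Here $q$ is fixed, so $r^2$ has order $1/m$.

**Converse.** Consider $k$-letter mechanisms with distortion at most $\delta$. The channel may depend on $m$, and we may assume $\delta<1/4$. Let $B_i$ be the published degree of row $i$, and let $Z_i=(D_i-mp)/\sqrt{mp\bar p}$. The pairs $(D_i,B_i)$ are IID, and each is a sum of $m/k$ IID pairs with values in $\{0,\dots,k\}^2$.

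Put $\mu_i=\mathbb E[Z_i|B_i]$. Applying (6) with $T=(U,B^n)$ and with $T=B^n$ gives

$$
L\ge I(U,B^n;F^q)-I(B^n;F^q)=\frac{r^2}2\Big(1-\frac1n\Big)\mathbb E\mu_1^2+O(r^3). \tag{13}
$$

The distortion is

$$
\mathbb E\,d=\tfrac12P\big(\mathbf 1(D_1\le D_2)\ne\mathbf 1(B_1\le B_2)\big). \tag{14}
$$

We first show that $\operatorname{Var}(B_1)\to\infty$. Suppose it stays bounded along a subsequence. The published weight of one block is integer-valued with variance $O(1/m)$. It therefore equals some integer $\beta_m$ except with probability $O(1/m)$.

Each block contributes $O(m^{-1/2})$ to $Z_1$. So the joint characteristic function of its two contributions differs from the product of the marginal ones by $O(m^{-3/2})$. For the sums over $m/k$ blocks, the difference is $O(m^{-1/2})$.

The integer-valued variables $B_1-m\beta_m/k$ are tight. Along a further subsequence, $(Z_1,B_1-m\beta_m/k)$ thus converges to an independent pair whose first coordinate is normal. Then (14) tends to $1/4$, a contradiction.

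Now pass to any subsequence on which $\operatorname{corr}(D_1,B_1)\to\rho$. The Lindeberg central limit theorem applies because the summands are bounded and both variances diverge. By Sheppard's formula, (14) tends to $\arccos(\rho)/(2\pi)$. Hence $\rho\ge\cos(2\pi\delta)$. Since $\mathbb E\mu_1^2\ge\operatorname{corr}(D_1,B_1)^2$, the converse follows from (13).

**Achievability.** Keep each element with probability $\rho$, and otherwise replace it by a fresh Bernoulli$(p)$ sample. Then apply an independent uniform derangement to each block of each row. This is a $k$-letter mechanism.

Derangements preserve degrees, so the distortion tends to $\arccos(\rho)/(2\pi)$. It is exactly zero for $\rho=1$.

Let $\sigma_i$ be the permutation applied to row $i$. The matrix before permutation is IID, so $\mathsf Y$ is IID Bernoulli$(p)$ and independent of all the $\sigma_i$. Given $(\mathsf Y,S,U,\sigma_U)$, the fingerprint has likelihood ratio

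$$
\prod_{t=1}^q\big(1+\eta\rho\,\tilde Y_{U,\sigma_U(i_t)}\tilde f_t\big).
$$

Fix $S$. The tuple $\sigma_U(S)$ avoids $S$ with probability $1-O(1/m)$, and its law is invariant under permutations of the other columns. It is therefore within total variation $O(1/m)$ of a uniform tuple of distinct columns.

The product above is bounded because $q$ is fixed. Averaging over $\sigma_U$ and using (3), the likelihood ratio given $(\mathsf Y,S,U)$ is

$$
1+r\rho\,a_1(Y_U)\,b_1+B,\qquad\|B\|_2=O(r^2),
$$

where $Y_U$ is row $U$ of $\mathsf Y$. Apply (5) to this ratio and to its average over $U$. This gives

$$
L=I(U,\mathsf Y,S;F^q)-I(\mathsf Y,S;F^q)=\frac{r^2\rho^2}2\Big(1-\frac1n\Big)+O(r^3).
$$

For $\delta=0$, take $\rho=1$. For $\delta>0$, every $\rho\in(\cos(2\pi\delta),1]$ meets the distortion constraint for large $m$. Letting $\rho$ decrease to $\cos(2\pi\delta)$ completes the proof. ∎
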